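# THE EXACT RANGE OF INERTIA AND RELAXATION IN A SELF-ADAPTIVE PROJECTION METHOD FOR PARAMONOTONE SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ogbuisi's inertial projection method for solvable split equilibrium problems with pseudomonotone and paramonotone bifunctions in Hilbert spaces, under the usual continuity, boundedness and subgradient step conditions. Its convergence was asserted for inertia $0\le\theta\le1$ and relaxation $0<\tau<1/2$. We prove weak convergence whenever the parameters tend to limits with $0<\tau<2$ and $|\tau\theta|<1$, provided that the factor $\mu$ in the self-adaptive step size is below an explicit bound. For constant parameters this region cannot be enlarged. Periodic orbits show that, for fixed $\tau$, the original step size rule forces $\mu=O(1-\tau\theta)$ as $\tau\theta\uparrow1$. We remove this restriction by adding one quotient to the rule, with no further operator evaluations. With the new rule, $\tau=1$, $\mu<1$ and smaller subgradient steps, the method also converges for $\theta_n=(n-1)/(n+a-1)$ with any $a>2$.

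**Keywords.** Split equilibrium problem; Inertial method; Over-relaxation; Self-adaptive step size; Weak convergence.

## 1. INTRODUCTION

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. For a bifunction $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem [1] is
$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$
Given bifunctions $f_1$ on $C$ and $f_2$ on $Q$, the *split equilibrium problem* asks for a point of
$$\Omega=\{x\in EP(f_1,C): Ax\in EP(f_2,Q)\}.\tag{1.1}$$

Building on Santos and Scheimberg [2], Hieu [3] approached (1.1) with projections and diagonal subgradients only. Ogbuisi [4] replaced the step size of [3], which depends on $\|A\|$, by a self-adaptive one of the type introduced by López et al. [5]. He also added inertia and relaxation:
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\tau_n)x_n+\tau_nh_n,\tag{1.2}$$
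where $h_n$ results from one sweep of projection steps started at $w_n$. His main theorem [4, Theorem 3.1] asserts weak convergence for nondecreasing sequences satisfying
$$0\le\theta_n\le1,\qquad 0<\inf\tau_n\le\sup\tau_n<\tfrac12,\tag{1.3}$$
and a step size factor $\mu\in(0,1)$.

For constant parameters, the momentum actually carried by (1.2) is $\eta=\tau\theta$, so (1.3) keeps it below $1/2$. Long, Thong and Dung [6] used (1.2) for split inclusions with $\tau(1+\theta)<1$. The general theory of inertial fixed point iterations [7–10] also trades inertia against relaxation, beginning with the bound $\theta<1/3$ of Alvarez and Attouch for $\tau=1$. This trade-off cannot be avoided at that level of generality: if $w_n\mapsto h_n$ is an arbitrary firmly nonexpansive map, then (1.2) can diverge once $\tau(1+\eta)>2(1-\eta)$ (Remark 3.3). Many papers allow larger nominal inertia by reducing $\theta_n$ during the run according to the size of $x_n-x_{n-1}$. We use no such safeguard.

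More is known for convex minimization with $\tau=1$ and a known Lipschitz constant. There the iterates converge for $0\le\theta<1$ [11]. They also converge for $\theta_n=(n-1)/(n+a-1)$ with $a>3$ [12, 13], and the critical case $a=3$ is treated in [14, 15]. These results cover neither pseudomonotone bifunctions nor the self-adaptive rule of [4].

We keep the assumptions of [4] on the bifunctions. We restore a divergence condition on the subgradient steps, which appears in [3] and without which the theorem of [4] fails (Remark 3.2). Our results are as follows.

1. The unchanged algorithm of [4] converges weakly if $\theta_n\to\theta$, $\tau_n\to\tau$,
$$0<\tau<2,\qquad|\tau\theta|<1,\tag{1.4}$$
and $\mu(1+|\eta|)^2<2(2-\tau)(1-\eta)$. If also $\tau+\eta\le1$, as is the case under (1.3), every $\mu\in(0,2)$ is allowed (Theorem 3.1). For constant parameters outside (1.4), no $\mu$ gives convergence on all problems (Theorem 3.3).
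2. For fixed $\tau$, the order $1-\eta$ of this bound on $\mu$ is optimal as $\eta\uparrow1$ (Theorem 3.3). In particular, the range $0\le\theta<1$ of convex minimization does not carry over to the original rule with a fixed $\mu$.
3. With an amended rule, $\mu(1+|\eta|)<2(2-\tau)$ suffices. Thus any fixed $\mu\le2-\tau$ serves for all $|\theta|<1/\tau$ (Theorem 3.1).
4. With the amended rule, $\tau_n=1$, $\mu<1$ and smaller subgradient steps, Nesterov-type inertia is admissible for every $a>2$ (Theorem 3.2).

Several ideas are borrowed. Adding an inequality between consecutive iterates to a Fejér-type inequality is standard for momentum methods; see the off-by-one constraint of [16]. The relation $\eta=\tau\theta$ also occurs in the triple momentum method [17]. The weights $t_n$ below are adapted from [18]. Step sizes built from differences of gradients appear in [19, 20], and the effect of flatness on the critical value $a=3$ was studied in [21]. Our periodic orbits extend the roots-of-unity cycles of [22]. The comparison of weak cluster points in Lemma 3.3 is in the spirit of the theory of random products [23].

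## 2. PRELIMINARIES

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. The metric projection $P_D$ is nonexpansive, and a point $z\in D$ equals $P_Dw$ if and only if $\langle w-z,x-z\rangle\le0$ for all $x\in D$. For $x,y\in H$ and $t\in\mathbb R$,
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2+t(t-1)\|x-y\|^2.\tag{2.1}$$

**Definition 2.1.** Let $f:D\times D\to\mathbb R$ vanish on the diagonal. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *strongly pseudomonotone* if, for some $\gamma>0$, $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$. Its *diagonal $\varepsilon$-subdifferential* at $z\in D$ is
$$\partial_\varepsilon f(z,\cdot)(z)=\{g\in H:\langle g,x-z\rangle\le f(z,x)+\varepsilon\ \ \forall x\in D\}.$$

The first two lemmas are classical.

**Lemma 2.1.** *If $a_n,\xi_n\ge0$, $a_{n+1}\le a_n+\xi_n$ and $\sum\xi_n<\infty$, then $\{a_n\}$ converges.*

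**Lemma 2.2** ([24]). *Let $\emptyset\ne S\subset H$. If $\lim\|x_n-x\|$ exists for each $x\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** *Let $D'\supset D$ be closed and convex. Let $w\in H$, $z=P_Dw$, $g\in\partial_\varepsilon f(z,\cdot)(z)$, $\alpha\ge0$ and $\alpha\|g\|\le\beta$. Put $h=P_{D'}(z-\alpha g)$ and $b=w-h$. Then $\|h-z\|\le\beta$, and*

(i) *$\langle b,h-x\rangle\ge-\alpha f(z,x)-\alpha\varepsilon-\beta(\|b\|+2\beta)$ for all $x\in D$;*

(ii) *$\langle b,h-h'\rangle\ge-(\beta+\beta')(\|b\|+\beta)-\beta\|h-h'\|$ whenever $\operatorname{dist}(h',D)\le\beta'$.*

*Proof.* Since $z=P_{D'}z$, we have $\|h-z\|\le\beta$, and hence $\|w-z\|\le\|b\|+\beta$. As $\langle w-z,z-P_Dh'\rangle\ge0$,
$$\langle w-z,h-h'\rangle\ge-(\beta+\beta')(\|b\|+\beta).\tag{2.2}$$
Adding $\langle z-h,h-h'\rangle\ge-\beta\|h-h'\|$ gives (ii). For $x\in D\subset D'$, the characterization of $P_{D'}$ yields
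$$\langle z-h,h-x\rangle\ge\alpha\langle g,h-x\rangle\ge\alpha\langle g,z-x\rangle-\beta^2\ge-\alpha f(z,x)-\alpha\varepsilon-\beta^2.$$
Adding (2.2) with $h'=x$ and $\beta'=0$ gives (i). ∎

## 3. MAIN RESULTS

Throughout this section $\Omega\ne\emptyset$, and both pairs $(f,D)=(f_1,C)$ and $(f,D)=(f_2,Q)$ satisfy the following conditions.

- **A1.** $f$ vanishes on the diagonal and is pseudomonotone.
- **A2.** Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is weakly upper semicontinuous.
- **A3.** The diagonal subgradients selected along a bounded sequence of points form a bounded sequence.
- **A4.** (Paramonotonicity.) If $x\in EP(f,D)$, $y\in D$ and $f(y,x)=0$, then $y\in EP(f,D)$.

These are the conditions of [3, 4], except that A3 bounds only the selected subgradients. For $r\in H_2$, put $R(r)=\|r\|^2/\|A^*r\|^2$, with $R(r)=+\infty$ if $A^*r=0$.

**Algorithm 3.1.** Choose $x_0,x_1\in H_1$, numbers $\lambda_1,\mu>0$, bounded real sequences $\{\theta_n\}$ and $\{\tau_n\}$, and numbers $\rho_n\ge\rho>0$, $\beta_n>0$, $\varepsilon_n>0$. Set $r_0=0$.

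**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $u_n=P_Q(Aw_n)$. Take $v_n\in\partial_{\varepsilon_n}f_2(u_n,\cdot)(u_n)$ and let
$$\gamma_n=\frac{\beta_n}{\max\{\rho_n,\|v_n\|\}},\qquad y_n=P_{Q_n}(u_n-\gamma_nv_n),\qquad r_n=Aw_n-y_n,$$
where $Q_n=\{y:\langle y-u_n,Aw_n-u_n\rangle\le0\}$.

**Step 2.** Put $z_n=P_C(w_n-\lambda_nA^*r_n)$. Update the step size by one of the following rules, fixed for the whole run:
$$\lambda_{n+1}=\min\{\lambda_n,\ \mu R(r_n)\},\tag{S1}$$
$$\lambda_{n+1}=\min\{\lambda_n,\ \mu R(r_n),\ \mu R(r_n-r_{n-1})\}.\tag{S2}$$

**Step 3.** Take $g_n\in\partial_{\varepsilon_n}f_1(z_n,\cdot)(z_n)$ and let
$$\alpha_n=\frac{\beta_n}{\max\{\rho_n,\|g_n\|\}},\qquad h_n=P_{C_n}(z_n-\alpha_ng_n),\qquad x_{n+1}=(1-\tau_n)x_n+\tau_nh_n,$$
where $C_n=\{x:\langle x-z_n,w_n-\lambda_nA^*r_n-z_n\rangle\le0\}$.

**Remark 3.1.** With (S1), this is the iteration of [4]. Rule (S2) needs no further evaluation of $A^*$, since $A^*r_n$ and $A^*r_{n-1}$ are already available. Note that $C\subset C_n$ and $Q\subset Q_n$.

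Under either rule, $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/\|A\|^2\}>0$. With $L=\mu/\lambda$ we therefore have
$$\|A^*r_n\|^2\le L\|r_n\|^2,\quad\text{and under (S2) also}\quad\|A^*(r_n-r_{n-1})\|^2\le L\|r_n-r_{n-1}\|^2.\tag{3.1}$$

Write $e_n=h_n-x_n$, $s_n=w_n-h_n$ and $\eta_n=\theta_n\tau_{n-1}$. For $n\ge2$,
$$w_n-x_n=\eta_ne_{n-1},\qquad s_n=\eta_ne_{n-1}-e_n,\qquad h_n-h_{n-1}=e_n-(1-\tau_{n-1})e_{n-1}.\tag{3.2}$$
We also put
$$Z_n=\|e_n\|^2+\|r_n\|^2,\qquad N_n=(Z_n+Z_{n-1}+Z_{n-2})^{1/2},\qquad\bar\beta_n=\beta_n+\beta_{n-1}.$$
For $x$ in the feasible set $\Gamma=C\cap A^{-1}(Q)$, define
$$\pi_n(x)=-\alpha_nf_1(z_n,x)-\lambda_n\gamma_nf_2(u_n,Ax).$$
By A1, both terms of $\pi_n(x)$ are nonnegative when $x\in\Omega$.

**Lemma 3.1.** *Let $B_n=\langle r_n,r_n-r_{n-1}\rangle-\langle A^*r_n,s_n-s_{n-1}\rangle$. There is $M>0$ such that, with $\delta_n=M\bar\beta_n(N_n+\bar\beta_n)$ and $\delta_n'=(1+\lambda_1)\beta_n\varepsilon_n/\rho_n$, the following hold for all $n\ge3$ and $x\in\Gamma$:*
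$$\langle s_n,h_n-x\rangle\ge\lambda_n\big(\|r_n\|^2-\langle A^*r_n,s_n\rangle\big)+\pi_n(x)-\delta_n-\delta_n',\tag{3.3}$$
$$\langle s_n,h_n-h_{n-1}\rangle\ge\lambda_nB_n-\delta_n.\tag{3.4}$$
*Under (S2), the numbers $E_n=\frac12\|r_n\|^2-\langle A^*r_n,s_n\rangle+\frac L2\|s_n\|^2$ satisfy*
$$E_n\ge\tfrac12\big(\|r_n\|-\sqrt L\|s_n\|\big)^2,\qquad B_n\ge E_n-E_{n-1}-\tfrac L2\|s_n\|^2.\tag{3.5}$$

*Proof.* Let $b_n=s_n-\lambda_nA^*r_n$. Since $h_n=w_n-s_n$ and $Aw_n=r_n+y_n$,
$$\langle s_n,h_n-x\rangle=\lambda_n\big(\|r_n\|^2-\langle A^*r_n,s_n\rangle\big)+\langle b_n,h_n-x\rangle+\lambda_n\langle r_n,y_n-Ax\rangle,$$
$$\langle s_n,h_n-h_{n-1}\rangle=\lambda_nB_n+\langle b_n,h_n-h_{n-1}\rangle+\lambda_n\langle r_n,y_n-y_{n-1}\rangle.$$
Apply Lemma 2.3 on $C$ with $w=w_n-\lambda_nA^*r_n$, so that $b=b_n$. Apply it on $Q$ with $w=Aw_n$, so that $b=r_n$. In part (ii) take $h'=h_{n-1}$ and $h'=y_{n-1}$, respectively, with $\beta'=\beta_{n-1}$. By (3.2), the norms of $b_n$, $r_n$, $h_n-h_{n-1}$ and
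$$y_n-y_{n-1}=A(h_n-h_{n-1}+s_n-s_{n-1})-r_n+r_{n-1}$$
are at most a constant times $N_n$. This proves (3.3) and (3.4).

The first inequality in (3.5) follows from (3.1). For the second, expansion gives
$$B_n-E_n+E_{n-1}+\tfrac L2\|s_n\|^2=\tfrac12\|r_n-r_{n-1}\|^2+\langle A^*(r_n-r_{n-1}),s_{n-1}\rangle+\tfrac L2\|s_{n-1}\|^2,$$
and the right side is nonnegative by (3.1). ∎

The next lemma isolates the difference between the two rules.

**Lemma 3.2.** *Let $\kappa\ge0$ and $K=1+2\kappa$. Let $m>\mu K^2$ under (S1), or $m>\mu K$ under (S2). There are $c>0$ and numbers $0\le W_n=O(\|r_n\|^2+\|s_n\|^2)$ such that, for all large $n$ and all $x\in\Gamma$,*
$$\langle s_n,h_n-x+\kappa(h_n-h_{n-1})\rangle\ge W_n-W_{n-1}+c\|r_n\|^2-\tfrac m4\|s_n\|^2+\pi_n(x)-(1+\kappa)\delta_n-\delta_n'.\tag{3.6}$$

*Proof.* By (3.3) and (3.4), it suffices to estimate $\lambda_nF_n$, where
$$F_n=\|r_n\|^2-\langle A^*r_n,s_n\rangle+\kappa B_n.$$
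For $L'>L$ and any $s\in H_1$, (3.1) gives
$$\langle A^*r_n,s\rangle\le\tfrac L{L'}\|r_n\|^2+\tfrac{L'}4\|s\|^2.\tag{3.7}$$
Under (S2), inequalities (3.5) and (3.7) yield
$$F_n\ge(1-\tfrac L{L'})\|r_n\|^2+\kappa(E_n-E_{n-1})-\tfrac{L'K}4\|s_n\|^2.$$

Under (S1), use (3.7) with $s=(1+\kappa)s_n-\kappa s_{n-1}$. For this vector,
$$\|s\|^2\le K\big((1+\kappa)\|s_n\|^2+\kappa\|s_{n-1}\|^2\big).$$
Since $2\langle r_n,r_n-r_{n-1}\rangle\ge\|r_n\|^2-\|r_{n-1}\|^2$, we obtain
$$F_n\ge(1-\tfrac L{L'})\|r_n\|^2+\kappa(E'_n-E'_{n-1})-\tfrac{L'K^2}4\|s_n\|^2,\qquad E_n'=\tfrac12\|r_n\|^2+\tfrac{L'K}4\|s_n\|^2.$$

Put $W_n=\kappa\lambda_nE_n$ under (S2) and $W_n=\kappa\lambda_nE_n'$ under (S1). After multiplication by $\lambda_n$, the difference term is at least $W_n-W_{n-1}$, because $\lambda_n\le\lambda_{n-1}$ and $E_{n-1},E'_{n-1}\ge0$. Finally $\lambda_nL\to\mu$, so (3.6) holds with $c=\lambda(1-L/L')$ when $L'$ is close enough to $L$. ∎

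We shall measure distances from an auxiliary point. Suppose that real numbers $t_n$ satisfy
$$t_n=\tau_n+\eta_{n+1}t_{n+1},\tag{3.8}$$
and put $p_n=x_n+t_n(w_n-x_n)$. By (3.2) and (3.8), $p_{n+1}=x_n+t_n(h_n-x_n)$. Applying (2.1) to both points gives
$$\|p_{n+1}-x\|^2-\|p_n-x\|^2=t_n\Big[-2\langle s_n,h_n-x\rangle-\|s_n\|^2+(t_n-1)\big(\|e_n\|^2-\eta_n^2\|e_{n-1}\|^2\big)\Big].\tag{3.9}$$

Since the subgradient steps vanish, Fejér-type estimates directly give $f_1(z_n,x^*)\to0$ only along a subsequence. This identifies one weak cluster point, whereas Lemma 2.2 requires all of them. The following lemma supplies the remaining step.

**Lemma 3.3.** *Suppose that $\beta_n$, $e_n$, $r_n$ and $p_n-x_n$ tend to zero, that $t_n>0$ for large $n$, and that $\sum t_n\beta_n/\rho_n=\infty$. Suppose also that there are $U_n,\xi_n\ge0$ with $U_n\to0$ and $\sum\xi_n<\infty$ such that, for all large $n$ and all $x\in\Gamma$,*
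$$\|p_{n+1}-x\|^2+U_{n+1}\le\|p_n-x\|^2+U_n-2t_n\pi_n(x)+\xi_n.\tag{3.10}$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$. The convergence is strong if $f_1$ is strongly pseudomonotone.*

*Proof.* The hypotheses and Lemma 2.3 give $z_n-p_n\to0$ and $u_n-Ap_n\to0$. For each $x^*\in\Omega$, (3.10) and Lemma 2.1 show that $\lim\|p_n-x^*\|$ exists and that $\sum t_n\pi_n(x^*)<\infty$. In particular $\{z_n\}$ and $\{u_n\}$ are bounded. By A3 and $\rho_n\ge\rho$, both $\alpha_n$ and $\gamma_n$ are at least a fixed positive multiple of $\beta_n/\rho_n$.

Fix $x^*\in\Omega$ and put
$$\omega_n=t_n\beta_n/\rho_n,\qquad\psi_n=|f_1(z_n,x^*)|+|f_2(u_n,Ax^*)|.$$
Then $\sum\omega_n=\infty$ and $\sum\omega_n\psi_n<\infty$, so $\liminf\psi_n=0$. If $f_1$ is strongly pseudomonotone, then $\psi_n\ge\gamma\|z_n-x^*\|^2$. In that case $\lim\|p_n-x^*\|=0$, which proves the last assertion.

In general, put $\chi_n=(1/n+\sum_{j\ge n}\omega_j\psi_j)^{1/2}$ for large $n$, so that $\chi_n\to0$. Let $l(n)$ be the first index $l\ge n$ with $\psi_l\le\chi_n$. By minimality,
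$$\sum_{j=n}^{l(n)-1}\omega_j\le\chi_n.\tag{3.11}$$

Let $p_{n_k}\rightharpoonup\bar x$. Then $\bar x\in\Gamma$, because $C$ and $Q$ are weakly closed. Passing to a subsequence, we may assume that $p_{l(n_k)}\rightharpoonup x^+\in\Gamma$. Since $\psi_{l(n_k)}\to0$, A2 gives $f_1(x^+,x^*)\ge0$ and $f_2(Ax^+,Ax^*)\ge0$. By A1 both values are zero, and A4 gives $x^+\in\Omega$.

By A2 and weak compactness, $f_1(z_n,\bar x)$ and $f_2(u_n,A\bar x)$ are bounded above. Thus $-2t_n\pi_n(\bar x)\le M'\omega_n$ for some $M'$ and all large $n$. Summing (3.10) with $x=\bar x$ and using (3.11), we get
$$\|p_{l(n_k)}-\bar x\|^2\le\|p_{n_k}-\bar x\|^2+o(1).$$
Let $\ell=\lim\|p_n-x^+\|^2$ and expand both sides around $x^+$. The left side tends to $\ell+\|x^+-\bar x\|^2$, and the right side tends to $\ell-\|x^+-\bar x\|^2$. Hence $\bar x=x^+\in\Omega$. Lemma 2.2 now applies to $\{p_n\}$, and $x_n-p_n\to0$. ∎

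**Theorem 3.1.** *Assume A1–A4, $\Omega\ne\emptyset$ and*
$$\sum\frac{\beta_n}{\rho_n}=\infty,\qquad\sum\beta_n^2<\infty,\qquad\sum\frac{\beta_n\varepsilon_n}{\rho_n}<\infty.\tag{3.12}$$
*Let $\theta_n\to\theta$ and $\tau_n\to\tau\in(0,2)$, and let $\eta=\tau\theta$ satisfy $|\eta|<1$. Suppose that one of the following holds:*

(a) *rule (S2) is used and $\mu(1+|\eta|)<2(2-\tau)$;*

(b) *rule (S1) is used and $\mu(1+|\eta|)^2<2(2-\tau)(1-\eta)$;*

(c) *either rule is used, $\tau+\eta\le1$ and $\mu<2$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $\Omega$. The convergence is strong if $f_1$ is strongly pseudomonotone.*

*Proof.* Since $\eta_n\to\eta\in(-1,1)$, the series
$$t_n=\tau_n+\sum_{j\ge1}\eta_{n+1}\cdots\eta_{n+j}\,\tau_{n+j}$$
converges absolutely and satisfies (3.8). By dominated convergence, $t_n\to t:=\tau/(1-\eta)>0$.

For $\kappa\ge0$, $K=1+2\kappa$ and $m>0$, consider the quadratic form
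$$\Phi(e,e')=2\kappa\langle\eta e'-e,\,e-(1-\tau)e'\rangle-(1-\tfrac m2)\|\eta e'-e\|^2+(t-1)\big(\|e\|^2-\eta^2\|e'\|^2\big).$$
We also evaluate it at scalar arguments. Using $(t-1)(1-\eta^2)=(\tau+\eta-1)(1+\eta)$, we find
$$\Phi(1,1)=(1-\eta)\big[\tfrac m2(1-\eta)-(2-\tau)\big]-\tau\big[K(1-\eta)-(1+\eta)\big],$$
$$\Phi(1,-1)=(1+\eta)\big[\tfrac m2(1+\eta)-K(2-\tau)\big].$$

We choose $\kappa$ and $m$, admissible in Lemma 3.2, so that both numbers are negative.

In cases (a) and (b), take $K=(1+|\eta|)/(1-\eta)\ge1$ and $m=m'K$. Here $m'$ is slightly larger than $\mu$ in case (a) and slightly larger than $\mu K$ in case (b), so that $m'(1+|\eta|)<2(2-\tau)$. Both displayed numbers are then negative.

In case (c), take $\kappa=0$ and $m\in(\mu,2)$. Since $t\le1$, the definition of $\Phi$ gives $\Phi(1,\pm1)\le-(1-\frac m2)(1\mp\eta)^2<0$.

Write $\Phi(e,e')=q_0\|e\|^2+2q_1\langle e,e'\rangle+q_2\|e'\|^2$. We have shown that $d:=-(q_0+q_2+2|q_1|)$ is positive. With $k=q_2+|q_1|$, it follows that
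$$\Phi(e,e')\le-d\|e\|^2-k\big(\|e\|^2-\|e'\|^2\big).\tag{3.13}$$
Since $\Phi(\eta,1)=0$, this inequality gives $k(1-\eta^2)\ge d\eta^2$. Hence $k\ge0$.

Now insert (3.6) into (3.9) and use (3.2). In all resulting terms that are quadratic in $e_n,e_{n-1},r_n$, and in the coefficient of $W_n-W_{n-1}$, replace $t_n,\eta_n,\tau_{n-1}$ by their limits. The error is $o(1)N_n^2$ and does not depend on $x$. Thus, for large $n$ and all $x\in\Gamma$,
$$\|p_{n+1}-x\|^2-\|p_n-x\|^2\le t\big[\Phi(e_n,e_{n-1})-2(W_n-W_{n-1})-2c\|r_n\|^2\big]-2t_n\pi_n(x)+o(1)N_n^2+O(\delta_n+\delta_n').$$

Put $U_n=t(2W_{n-1}+k\|e_{n-1}\|^2)\ge0$ and $c_1=t\min\{d,2c\}$. For every $\epsilon>0$, Young's inequality gives $\delta_n\le\epsilon N_n^2+M_\epsilon\bar\beta_n^2$. By (3.12) and (3.13), there is therefore a summable sequence $\xi_n'\ge0$, independent of $x$, such that for large $n$
$$\|p_{n+1}-x\|^2+U_{n+1}\le\|p_n-x\|^2+U_n-2t_n\pi_n(x)-c_1Z_n+\tfrac{c_1}6N_n^2+\xi_n'.\tag{3.14}$$

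Take $x\in\Omega$ and sum (3.14). Since $N_n^2=Z_n+Z_{n-1}+Z_{n-2}$, the partial sums of $\frac{c_1}2\sum Z_n$ are bounded. Hence $\sum N_n^2<\infty$, and $e_n$, $r_n$, $U_n$ and $p_n-x_n=t_n\eta_ne_{n-1}$ tend to zero. So (3.14) yields (3.10) with $\xi_n=\xi_n'+c_1N_n^2/6$, and Lemma 3.3 completes the proof. ∎

**Remark 3.2.** Nondecreasing sequences satisfying (1.3) fall under case (c). Theorem 3.1 therefore contains [4, Theorem 3.1], once the first condition in (3.12) is added to that statement.

This condition cannot be omitted. Take $C=Q=\mathbb R$, $A=I$, $f_1(x,y)=|y|-|x|$, $f_2=0$, $\theta_n=0$, $\tau_n=1/3$, $\rho_n=1$, $\beta_n=\varepsilon_n=2^{-n}$ and $x_0=x_1=2$. Then $|x_{n+1}-x_n|\le2^{-n}$, so $x_n\ge1$ for all $n$, while $\Omega=\{0\}$.

The strong convergence result [4, Theorem 3.2] assumes $2\alpha_n\gamma>1$, which is incompatible with $\alpha_n\le\beta_n/\rho\to0$. Theorem 3.1 does not need that assumption.

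Under (S2), the inertia may also approach the boundary of (1.4).

**Theorem 3.2.** *Assume A1–A4 and $\Omega\ne\emptyset$. Use rule (S2) with $\mu<1$, $\tau_n=1$ and $\theta_n=(n-1)/(n+a-1)$, where $a>2$. Suppose that*
$$\sum\frac{n\beta_n}{\rho_n}=\infty,\qquad\sum n^3\beta_n^2<\infty,\qquad\sum\frac{n\beta_n\varepsilon_n}{\rho_n}<\infty.\tag{3.15}$$
*Then $\{x_n\}$ converges weakly to a point of $\Omega$, and strongly if $f_1$ is strongly pseudomonotone. Moreover,*
$$\|x_{n+1}-x_n\|+\operatorname{dist}(x_n,C)+\operatorname{dist}(Ax_n,Q)=o(1/n).$$

For example, (3.15) holds with $\rho_n=1$, $\beta_n=1/(n^2\log(n+1))$ and $\varepsilon_n=1/n$. The rate concerns increments and feasibility only, not the distance to $\Omega$.

*Proof.* Put $\sigma=1/(a-1)\in(0,1)$ and $t_n=1+\sigma n$. Then $\eta_n=\theta_n$ and $\theta_nt_n=t_{n-1}-1$, so (3.8) holds. Also $h_n-h_{n-1}=e_n$ and
$$\|e_n\|^2-\theta_n^2\|e_{n-1}\|^2=-2\langle s_n,e_n\rangle-\|s_n\|^2.\tag{3.16}$$
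Let $G_n=\lambda_nE_n\ge0$, and fix $\mu'\in(\mu,1)$ and $\nu\in(2\sigma,2)$. All inequalities below are for large $n$. By (3.4) and (3.5),
$$\langle s_n,e_n\rangle\ge G_n-G_{n-1}-\tfrac{\mu'}2\|s_n\|^2-\delta_n.\tag{3.17}$$
Furthermore,
$$\|r_n\|^2-\langle A^*r_n,s_n\rangle-\nu E_n=(1-\tfrac\nu2)\|r_n\|^2+(\nu-1)\langle A^*r_n,s_n\rangle-\tfrac{\nu L}2\|s_n\|^2.$$
Since $\nu<2$, Young's inequality and (3.3) give constants $c,M_1>0$ such that
$$\langle s_n,h_n-x\rangle\ge\nu G_n+c\|r_n\|^2-M_1\|s_n\|^2+\pi_n(x)-\delta_n-\delta_n'\qquad(x\in\Gamma).\tag{3.18}$$

By (3.16), the right side of (3.9) equals
$$-2t_n\langle s_n,h_n-x\rangle-2t_n(t_n-1)\langle s_n,e_n\rangle-t_n^2\|s_n\|^2.$$
Insert (3.17) and (3.18). The coefficient of $\|s_n\|^2$ becomes $2M_1t_n+\mu't_n(t_n-1)-t_n^2$, which is eventually negative. Put $U_n=2t_n(t_n-1)G_{n-1}$ and $c_2=2\min\{c,\nu-2\sigma\}$. Since $t_{n+1}(t_{n+1}-1)\le t_n(t_n-1)+2\sigma t_n$, we obtain
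$$\|p_{n+1}-x\|^2+U_{n+1}\le\|p_n-x\|^2+U_n-2t_n\pi_n(x)-c_2t_n(G_n+\|r_n\|^2)+2t_n^2\delta_n+2t_n\delta_n'.\tag{3.19}$$

Next, (3.16) and (3.17) give
$$\|e_n\|^2+2G_n\le\theta_n^2\|e_{n-1}\|^2+2G_{n-1}+2\delta_n.$$
Multiply by $t_n^2$ and put $Y_n=t_n^2(\|e_n\|^2+2G_n)$. Using $(t_{n-1}-1)^2\le t_{n-1}^2-t_{n-1}$ and $t_n^2-t_{n-1}^2\le3t_{n-1}$, we get
$$Y_n\le Y_{n-1}-t_{n-1}\|e_{n-1}\|^2+6t_{n-1}G_{n-1}+2t_n^2\delta_n.\tag{3.20}$$

Take $x\in\Omega$ in (3.19), add $c_2/12$ times (3.20), and sum from a large index $n_0$. Since $Y_n\ge t_n\|e_n\|^2$ and $\sum t_n\delta_n'<\infty$, there is $M_2$ such that
$$\sum_{j=n_0}^nt_j(G_j+Z_j)\le M_2+M_2\sum_{j=n_0}^nt_j^2\delta_j\qquad(n\ge n_0).$$
For every $\epsilon>0$ we have $t_j^2\delta_j\le\epsilon t_jN_j^2+M_\epsilon t_j^3\bar\beta_j^2$. Since $t_j\le2t_{j-1}$, the sum $\sum_{j=n_0}^nt_jN_j^2$ is at most a constant plus $7\sum_{j=n_0}^nt_jZ_j$. Choosing $\epsilon$ small and using (3.15), we conclude that
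$$\sum t_n(G_n+Z_n)<\infty,\qquad\sum t_n^2\delta_n<\infty.$$

By (3.20) and Lemma 2.1, $\{Y_n\}$ converges. Its limit is zero, because $\sum Y_n/t_n<\infty$. Hence $\|e_n\|$, $\|s_n\|$ and $\sqrt{E_n}$ are $o(1/n)$, and by (3.5) so is $\|r_n\|$. In particular, $U_n\to0$ and $p_n-x_n\to0$. Thus (3.19) verifies the hypotheses of Lemma 3.3, which gives the convergence. The stated rate follows from $x_{n+1}-x_n=e_n$, $n\beta_n\to0$ and
$$\operatorname{dist}(x_n,C)\le\beta_{n-1},\qquad\operatorname{dist}(Ax_n,Q)\le\|A\|\|e_{n-1}\|+\|r_n\|+\beta_n.\qquad∎$$

We now turn to sharpness. All examples have $f_1=f_2=0$ and $g_n=v_n=0$. Then A1–A4 hold, $y_n=u_n$, $h_n=z_n$, and the numbers $\beta_n,\rho_n,\varepsilon_n$ play no role.

**Theorem 3.3.** *Let $\theta_n=\theta$ and $\tau_n=\tau$ be constant, let $\eta=\tau\theta$, and let $\lambda_1>0$ be arbitrary.*

(i) *If (1.4) fails, then for either rule and every $\mu>0$ there are a solvable problem in $\mathbb R$ and starting points for which $\{x_n\}$ does not converge to a solution.*

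(ii) *For each $\tau\in(0,2)$ there is $\eta_0\in(0,1)$ with the following property. If $\eta_0<\eta<1$ and*
$$\mu\ge(2+12\tau^{-2})(1-\eta),$$
*then there are a solvable finite-dimensional problem and starting points for which rule (S1) produces a nonconstant periodic sequence $\{x_n\}$.*

*Proof.* (i) Let $A=I$ and $Q=\mathbb R$, so that $r_n=0$. If $|\eta|\ge1$, take $C=\mathbb R$ and $x_1\ne x_0$. Then $x_{n+1}-x_n=\eta(x_n-x_{n-1})$ does not tend to zero. If $|1-\tau|\ge1$, take $C=\{0\}$ and $x_1\ne0$. Then $x_{n+1}=(1-\tau)x_n$ does not tend to zero.

(ii) We first construct the orbit and then a problem that produces it. Put
$$\Delta=1-\eta,\qquad J=\lceil2\pi/\sqrt{\tau\Delta}\,\rceil\ge5,\qquad\phi=2\pi/J,\qquad\zeta=e^{i\phi}.$$
Let $H_1=\mathbb C\times\mathbb R^J$, regarded as a real space, and let $\mathbf d_n$ be the unit coordinate vectors of $\mathbb R^J$, indexed modulo $J$. For a number $\Lambda>0$ chosen below, define
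$$x_n=(\Lambda\zeta^n,\mathbf d_n),\qquad w_n=x_n+\theta(x_n-x_{n-1}),\qquad\tau s_n=\eta(x_n-x_{n-1})-(x_{n+1}-x_n).$$
Then $x_{n+1}=(1-\tau)x_n+\tau(w_n-s_n)$. We claim that, for small $\Delta$,
$$\langle s_n,w_n-w_l\rangle>0\quad(l\not\equiv n\bmod J),\qquad\|s_n\|^2\le\mu\langle s_n,w_n\rangle.\tag{3.21}$$
The shift $n\mapsto n+1$ acts by an orthogonal map, so it suffices to take $n=0$.

The $\mathbb R^J$-components of $\tau s_0$ and $w_l$ are
$$-\mathbf d_1+(1+\eta)\mathbf d_0-\eta\mathbf d_{-1}\qquad\text{and}\qquad(1+\theta)\mathbf d_l-\theta\mathbf d_{l-1}.$$
Their inner product is $(1+\eta)(1+\theta)+\eta\theta$ for $l\equiv0$, is $\theta$ for $l\equiv2$, and is nonpositive otherwise. So these components contribute more than $1$ to $\tau\langle s_0,w_0-w_l\rangle$ whenever $l\not\equiv0$.

The complex components of $\tau s_0$ and $w_l$ are $\Lambda S$ and $\Lambda V\zeta^l$, where $S=\eta(1-\bar\zeta)+1-\zeta$ and $V=1+\theta(1-\bar\zeta)$. Multiplying out gives $\bar SV=P_1+iP_2$, with
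$$P_1=|1-\zeta|^2\Big(\frac{1+\eta}2+\theta(\eta-\cos\phi)\Big),\qquad P_2=\big(\Delta+\theta|1-\zeta|^2\big)\sin\phi.$$
As $\Delta\to0$ with $\tau$ fixed, $P_1\sim\tau\Delta$ and $P_2^2\sim4\tau\Delta^3$. For small $\Delta$ we may therefore choose $\Lambda^2=2P_1/P_2^2\sim1/(2\Delta^2)$. The contribution of the complex components to $\tau\langle s_0,w_0-w_l\rangle$ is then
$$\Lambda^2\operatorname{Re}\big(\bar SV(1-\zeta^l)\big)\ge\Lambda^2\Big(P_1-\sqrt{P_1^2+P_2^2}\Big)\ge-\frac{\Lambda^2P_2^2}{2P_1}=-1.$$
This proves the first part of (3.21). Since $|V|\ge1$, we also have
$$\tau\langle s_0,w_0\rangle\ge\Lambda^2P_1\sim\frac\tau{2\Delta},\qquad\tau^2\|s_0\|^2\le\Lambda^2(P_1^2+P_2^2)+6\to\frac{\tau^2}2+6.$$
Therefore $\|s_0\|^2/\langle s_0,w_0\rangle\le(1+12\tau^{-2}+o(1))\Delta$, which proves the second part.

Now let $\lambda_1=1$, $C=H_1$ and $H_2=H_1\times\mathbb R$. For small $\epsilon>0$, define
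$$Ax=(x/\epsilon,0),\qquad r_n=\Big(\epsilon s_n,\ \sqrt{\langle s_0,w_0\rangle-\epsilon^2\|s_0\|^2}\Big),\qquad u_n=Aw_n-r_n,$$
and let $Q=\operatorname{conv}\{0,u_1,\dots,u_J\}$. Then $0\in\Omega$, $A^*r_n=s_n$ and $\|r_n\|^2=\langle s_n,w_n\rangle$. It follows that $\langle r_n,0-u_n\rangle=0$. If $\epsilon$ is small enough, (3.21) also gives
$$\langle r_n,u_l-u_n\rangle=-\langle s_n,w_n-w_l\rangle+\epsilon^2\langle s_n,s_n-s_l\rangle\le0\qquad\text{for all }l.$$
Hence $P_Q(Aw_n)=u_n$. By (3.21), $\mu R(r_n)\ge1$, so (S1) keeps $\lambda_n=1$. Algorithm 3.1 started at $x_0,x_1$ thus reproduces the $J$-periodic sequence $\{x_n\}$. For another value of $\lambda_1$, replace $A$ and $Q$ by $\lambda_1^{-1/2}A$ and $\lambda_1^{-1/2}Q$. ∎

**Remark 3.3.** The region (1.4) cannot be reached by using only firm nonexpansiveness of $w_n\mapsto h_n$. On $\mathbb C$, the map $w\mapsto w/(1+i\epsilon)$ is firmly nonexpansive. For this map, the characteristic equation of (1.2) is
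$$(\xi-1)(\xi-\eta)=-i\epsilon\,\xi(\xi-1+\tau).$$
For parameters in (1.4), its root near $1$ satisfies
$$|\xi|^2=1+\frac{\epsilon^2\tau^2}{(1-\eta)^2}\Big(\frac{1+\eta}{1-\eta}-\frac2\tau\Big)+O(\epsilon^3).$$
So there are unbounded orbits for small $\epsilon$ whenever $\tau(1+\eta)>2(1-\eta)$. For $\tau=1$, this means $\theta>1/3$.

## 4. APPLICATIONS TO SPLIT OPTIMIZATION PROBLEMS

Let $\varphi_i:H_i\to\mathbb R$, $i=1,2$, be convex and bounded on bounded sets, and put
$$\Omega_1=\{x\in\operatorname{argmin}_C\varphi_1: Ax\in\operatorname{argmin}_Q\varphi_2\}.$$
Run Algorithm 3.1 with a bounded sequence $\{\varepsilon_n\}$. Take for $g_n$ and $v_n$ ordinary $\varepsilon_n$-subgradients of $\varphi_1$ at $z_n$ and of $\varphi_2$ at $u_n$.

**Corollary 4.1.** *If $\Omega_1\ne\emptyset$ and the parameters are as in Theorem 3.1 or Theorem 3.2, then $\{x_n\}$ converges weakly to a point of $\Omega_1$.*

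*Proof.* Put $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$, so that $\Omega=\Omega_1$. Conditions A1 and A4 are immediate, and A2 holds because $\varphi_i$ is convex and continuous. An $\varepsilon$-subgradient of $\varphi_i$ at $z$ has norm at most $\sup_{\|y-z\|\le1}\varphi_i(y)-\varphi_i(z)+\varepsilon$, which gives A3. ∎

For $\varphi_1=\varphi_2=0$ we obtain a method for the split feasibility problem:
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad r_n=(I-P_Q)Aw_n,\qquad x_{n+1}=(1-\tau)x_n+\tau P_C(w_n-\lambda_nA^*r_n).\tag{4.1}$$

**Corollary 4.2.** *Let $0<\tau<2$ and $0<\mu\le2-\tau$, and use rule (S2) in (4.1).*

(i) *For constant $\theta_n=\theta$, the iterates converge weakly to a solution for every solvable split feasibility problem and all starting points if and only if $|\theta|<1/\tau$.*

(ii) *Suppose that the problem is solvable, $\tau=1$, $\mu<1$ and $\theta_n=(n-1)/(n+a-1)$ with $a>2$. Then the iterates converge weakly to a solution, and $\operatorname{dist}(Ax_n,Q)=o(1/n)$.*

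*Proof.* The iterates do not depend on $\beta_n,\rho_n,\varepsilon_n$, so these numbers may be chosen to satisfy (3.12) or (3.15). Apply Theorems 3.1(a), 3.2 and 3.3(i). ∎

## 5. CONCLUSIONS

Under A1–A4 and (3.12), a constant pair $(\theta,\tau)$ admits a factor $\mu>0$ for which Algorithm 3.1 converges weakly to a solution, on every solvable problem and from all starting points, exactly when $0<\tau<2$ and $|\tau\theta|<1$. For fixed $\tau$, the original rule requires $\mu$ to decrease in proportion to $1-\tau\theta$ as $\tau\theta\uparrow1$. The amended rule avoids this. For $\tau=1$, $\mu<1$ and steps satisfying (3.15), it also permits Nesterov-type inertia with $a>2$. We have not determined the largest admissible $\mu$ for each pair $(\theta,\tau)$, nor whether the condition $a>2$ is necessary.

## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

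[2] P. Santos, S. Scheimberg, An inexact subgradient algorithm for equilibrium problems, Comput. Appl. Math. 30 (2011), 91–107.

[3] D.V. Hieu, Projection methods for solving split equilibrium problems, J. Ind. Manag. Optim. 16 (2020), 2331–2349.

[4] F.U. Ogbuisi, The projection method with inertial extrapolation for solving split equilibrium problems in Hilbert spaces, Appl. Set-Valued Anal. Optim. 3 (2021), 239–255.

[5] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.

[6] L.V. Long, D.V. Thong, V.T. Dung, New algorithms for the split variational inclusion problems and application to split feasibility problems, Optimization 68 (2019), 2335–2363.

[7] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001), 3–11.

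[8] D.A. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vision 51 (2015), 311–325.

[9] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020), 243–287.

[10] J.J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii–Mann iterations, Set-Valued Var. Anal. 32 (2024).

[11] P.R. Johnstone, P. Moulin, Local and global convergence of a general inertial proximal splitting scheme for minimizing composite functions, Comput. Optim. Appl. 67 (2017), 259–292.

[12] A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl. 166 (2015), 968–982.

[13] H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim. 26 (2016), 1824–1834.

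[14] U. Jang, E.K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint, 2025.

[15] R.I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint, 2025.

[16] L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016), 57–95.

[17] B. Van Scoy, R.A. Freeman, K.M. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, IEEE Control Syst. Lett. 2 (2018), 49–54.

[18] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018), 849–874.

[19] Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, Proceedings of the 37th International Conference on Machine Learning, 2020.

[20] T. Li, G. Lan, A simple uniformly optimal method without line search for convex optimization, preprint, 2023.

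[21] J.-F. Aujol, C. Dossal, A. Rondepierre, Optimal convergence rates for Nesterov acceleration, SIAM J. Optim. 29 (2019), 3131–3153.

[22] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, preprint, 2023.

[23] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, Acta Sci. Math. (Szeged) 26 (1965), 239–244.

[24] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.
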